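\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathds{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}

\begin{document}

\title{Optimal extreme quantile regression under proportional tails: one threshold is not enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study extreme quantile regression in the proportional tail model when the covariate distribution and the second order rate are arbitrary and unknown. We construct an estimator that requires no threshold and satisfies an oracle inequality over any countable dictionary, at all levels of accuracy simultaneously. For every star-shaped class of skedasis functions, we deduce the minimax proportion of covariate values at which an extreme quantile is missed by a given relative error. It is determined, up to logarithmic factors and constants in the accuracy, by the fat-shattering dimension and the second order rate. Finally, for monotone skedasis functions of at least three variables, every estimator based on the indicators of exceedance of one fixed threshold misses the minimax rate by a power of the sample size. In high enough dimension, our estimator attains the rate of ordinary isotonic regression on the whole sample.
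\end{abstract}

\section{Introduction and main results}
\subsection{Framework}

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$, and write $\bar F(y)=\PP(Y>y)$ and $\bar F_x(y)=\PP(Y>y\mid X=x)$. Extreme quantile regression is the estimation of
\[
q(\alpha|x)=\inf\{y:\bar F_x(y)\le\alpha\}
\]
for $\alpha\le1/n$. One may think of the size of a flood rarer than any on record, as a function of the characteristics of the catchment. Bobbia, Dombry and Varron \cite{BDV}, building on Einmahl, de Haan and Zhou \cite{EdHZ}, proposed the proportional tail model for this problem. It states that $\bar F_x(y)\sim\sigma(x)\bar F(y)$ and that $\bar F$ is of Pareto type. Extrapolation is then a univariate question, and the regression problem is to estimate the skedasis function $\sigma$.

The available theory for this model concerns local averages of exceedances over one threshold, which has to be tuned to the unknown rate of convergence of the tail. See \cite{EdHZ,BDV} for kernel estimators, Dombry et al.\ \cite{DPR} for Bayesian kernel and nearest neighbour estimators, and Bladt and Henningsen \cite{BH} for censored data. With many covariates one would rather use trees, neural networks or shape constraints; Engelke et al.\ \cite{EGS} survey learning methods for extremes. In related settings, Yoshida \cite{Y} studies additive models and Cl\'emen\c{c}on et al.\ \cite{CHS} bound the risk over VC classes when the covariate is extreme, again at a given threshold. Without covariates, optimal rates and adaptive thresholds are well understood \cite{HW,DK,CK,BT}. We know of no result that says which classes of skedasis functions can be learned, how accurately, and whether a well chosen threshold is enough to do so.

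This paper answers the three questions. Let $k_n(\delta)$ be the expected number of exceedances over the lowest threshold at which the tail approximation is accurate to within $\delta$. We show that one estimator can control its errors of size $\delta$ as if it had $k_n(\delta)$ observations from the limit model, for all $\delta$ at once and without knowing the function $k_n$. Large features of $\sigma$ are thus learned from low thresholds and small features from high ones. We also show that no estimator can do essentially better.

Section~\ref{sec:model} states the oracle inequality for $\sigma$, and Section~\ref{sec:quantile} the results on extreme quantiles. The estimator is built in Section~\ref{sec:approach} and the theorems are proved in Section~\ref{sec:proofs}. An appendix contains two technical lemmas.

\subsection{The proportional tail model}\label{sec:model}

The covariate takes values in a standard Borel space $\mathcal X$ and has an arbitrary law $\mu$. We write $\mu(f)=\int f\dd\mu$. The response is positive, and $\bar F$ is continuous and positive. Fix $b\ge2$ and put $p_0=1/(4b)$. A \emph{rate function} is a nondecreasing left-continuous map $a:(0,p_0]\to[0,\infty]$ with $a(0+)=0$. We assume that there are a rate function and a measurable $\sigma:\mathcal X\to[1/b,b]$ such that, for $\mu$-almost every $x$,
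\begin{equation}\label{eq:prop}
\left|\frac{\bar F_x(y)}{\bar F(y)}-\sigma(x)\right|\le a\big(\bar F(y)\big)\quad\text{whenever }\bar F(y)\le p_0 .
\end{equation}
In particular $\mu(\sigma)=1$. For extrapolation we also assume that, for some $\beta\in\mathbb R$ and $\gamma\in[1/b,b]$,
\begin{equation}\label{eq:pareto}
\left|\log y-\beta+\gamma\log\bar F(y)\right|\le a\big(\bar F(y)\big)\quad\text{whenever }\bar F(y)\le p_0 .
\end{equation}
When $\sigma$ is bounded away from $0$ and $\infty$, these follow from the two second order conditions of \cite{BDV}, with $a(p)$ a monotone majorant of a multiple of their $A(1/p)$. (Their second condition is a Cauchy criterion for $\log y+\gamma\log\bar F(y)$.) We do not assume that $a$ is regularly varying. For $\delta>0$, set
\[
\pi(\delta)=\max\{p\le p_0:a(p)\le\delta\},\qquad k_n(\delta)=n\pi(\delta).
\]

We measure the part of an error $u$ that exceeds $\delta$ by
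\[
S_\delta(u)=\int(|u|-\delta)_+\dd\mu .
\]
This is nonincreasing in $\delta$, and
\begin{equation}\label{eq:triangle}
S_{s+t}(u+v)\le S_s(u)+S_t(v),\qquad \mu(|u|>2\delta)\le S_\delta(u)/\delta .
\end{equation}

A \emph{dictionary} is a countable family $\mathcal D$ of measurable functions $f:\mathcal X\to[0,b]$, with weights $\Delta(f)$ such that $\sum_fe^{-\Delta(f)}\le1$. It may for instance contain all trees and networks with rational parameters, weighted by description length.

Throughout, $K$ and $c$ denote large and small positive constants that may change from line to line. All statements are for $n\ge n_0$. Unless otherwise stated, $K$, $c$ and $n_0$ depend only on $b$.

\begin{theorem}\label{thm:oracle}
For every dictionary $\mathcal D$ there is an estimator $\hat\sigma_n$ with values in $[1/b,b]$, depending only on the data, $\mathcal D$ and $b$, with the following property. Under \eqref{eq:prop}, for any $\mu$, $\sigma$ and $a$, with probability at least $1-1/n$,
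\[
S_{K\delta}(\hat\sigma_n-\sigma)\le KR_n(\delta)\quad\text{for all }\delta>0,
\]
where
\[
R_n(\delta)=\inf_{f\in\mathcal D}\left\{S_\delta(f-\sigma)+\frac{\Delta(f)+\log n}{\delta\,k_n(\delta)}\right\}.
\]
\end{theorem}

\begin{remark}
Both the approximant $f$ and the effective sample size $k_n(\delta)$ change with $\delta$. Every nondecreasing convex loss with $\ell(0)=0$ can be written $\ell(v)=\int(v-\delta)_+\,\nu(\mathrm d\delta)$ for a positive measure $\nu$, and then $\int\ell(|u|)\dd\mu=\int S_\delta(u)\,\nu(\mathrm d\delta)$. The theorem therefore controls all convex losses with the same estimator and on the same event. The estimator is an exhaustive search, and we make no claim about its computational cost.
\end{remark}

\subsection{Extreme quantile regression}\label{sec:quantile}

As in \cite{BDV}, we use an estimator of Weissman type,
\[
\hat q(\alpha|x)=e^{\hat\beta_n}\left(\frac{\hat\sigma_n(x)}{\alpha}\right)^{\hat\gamma_n}.
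\]
To define $(\hat\beta_n,\hat\gamma_n)$, consider for each power of two $k\in[36\log n,n/2]$ the set
\[
I_k=\left\{(\beta',\gamma')\in\mathbb R\times[1/b,b]:\Big|\log Y_{n-k:n}-\beta'-\gamma'\log\frac nk\Big|\le4b\sqrt{\frac{\log n}k}\right\}.
\]
Intersect these sets in increasing order of $k$ for as long as the result is nonempty, and take a point of the last intersection. The accuracy of this step is governed by
\[
\eta_n=\inf\{\delta>0:\delta^2k_n(\delta)\ge\log n\}.
\]
We have $\eta_n\ge n^{-1/2}$ and $\eta_n\to0$. When $a(p)=p^\rho$ with $\rho>0$, the order of $\eta_n$ is $(\log n/n)^{\rho/(2\rho+1)}$, which is the rate of Hall and Welsh \cite{HW} up to the logarithm. For any estimator $\tilde q$, write
\[
e_\alpha(\tilde q)(x)=\log\frac{\tilde q(\alpha|x)}{q(\alpha|x)}.
\]

\begin{theorem}\label{thm:quantile}
Assume \eqref{eq:prop}, \eqref{eq:pareto} and $\eta_n\le1/K$. With probability at least $1-2/n$,
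\[
S_{K\delta}\big(e_\alpha(\hat q)\big)\le KR_n(\delta)\quad\text{for all }\alpha\le1/n\text{ and }\delta\ge\eta_n\log(1/\alpha).
\]
\end{theorem}

We now turn to optimality. Let $\mathcal S$ be a class of measurable functions from $\mathcal X$ to $[1,b]$. For measurability, suppose that it has a countable subclass $\mathcal S_0$ such that every $s\in\mathcal S$ is a pointwise limit of elements of $\mathcal S_0$. Let $\mathcal P(\mathcal S,a)$ be the set of laws satisfying \eqref{eq:prop} and \eqref{eq:pareto}, with $\mu$ arbitrary and $\sigma=s/\mu(s)$ for some $s\in\mathcal S$.

The fat-shattering dimension $D(\delta)$ of $\mathcal S$ \cite{KS} is the largest number of points $x_i$ for which there are levels $l_i$ such that every choice of signs $\omega_i$ is realized, by some $s\in\mathcal S$, in the sense that $\omega_i(s(x_i)-l_i)\ge\delta$ for all $i$. It may be infinite. We call $\mathcal S$ \emph{star-shaped} if $1+\lambda(s-1)\in\mathcal S$ for all $s\in\mathcal S$ and $\lambda\in[0,1]$. This only says that a covariate effect may be weakened. It holds for many nonconvex classes, such as trees with a given number of leaves, sparse linear models and networks with an affine output layer. Put
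\[
\varepsilon_n(\delta)=\min\left\{1,\frac{D(\delta)}{\delta^2k_n(\delta)}\right\},
\]
and call $(\alpha,\delta)$ \emph{admissible} if $\alpha\le1/n$, $\eta_n\log(1/\alpha)\le\delta\le1$ and $D(\delta)\ge2$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item For every class $\mathcal S$ there is an estimator $\hat q$, depending only on the data, $\mathcal S$ and $b$, such that the following holds for every rate function $a$ and every law in $\mathcal P(\mathcal S,a)$. With probability at least $1-K/n$, for all admissible $(\alpha,\delta)$,
\[
\mu\big(|e_\alpha(\hat q)|>K\delta\big)\le K\varepsilon_n(\delta)\log^2n .
\]
\item Let $\mathcal S$ be star-shaped. For every rate function $a$, every admissible $(\alpha,\delta)$ and every estimator $\tilde q$, there is a law in $\mathcal P(\mathcal S,a)$ under which, with probability at least $1/7$,
\[
\mu\big(|e_\alpha(\tilde q)|>\delta/K\big)\ge\frac{\varepsilon_n(K\delta)}{K\log^3n}.
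\]
\end{enumerate}
\end{theorem}

In the admissible range, it thus takes about $D(\delta)/(\varepsilon\delta^2\pi(\delta))$ observations to estimate an extreme quantile with relative error $\delta$ outside a proportion $\varepsilon$ of the covariate values. The lower bound holds even if the estimator is given $a$ and the marginal laws of $X$ and $Y$.

For example, let $D(\delta)\asymp\delta^{-\nu}$ as $\delta\to0$ with $\nu>0$, let $a(p)=p^\rho$, and let $\log(1/\alpha)=O(\log n)$. Integrating over $\delta$ shows that, for a star-shaped class, the minimax rate of $e_\alpha$ in $L^r(\mu)$ is
\[
n^{-1/\max(r,\;2+\nu+1/\rho)}
\]
up to logarithmic factors. One estimator attains it for all $r\in[1,\infty)$ and all $\rho>0$.

The last result shows that several thresholds are needed, even for quadratic loss and a uniform covariate. Let $\mathcal M(d,\rho)$ be the set of laws in $\mathcal P(\mathcal S,a)$ for which $\mu$ has a Lebesgue density bounded by $b$, where $a(p)=p^\rho$ and $\mathcal S$ consists of all Borel functions $[0,1]^d\to[1,b]$ that are nondecreasing in each coordinate. (No countable subclass is needed here.)

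\begin{theorem}\label{thm:monotone}
Let $d\ge3$ and $\rho>0$ with $d\ne2+1/\rho$, let $\alpha\in[n^{-b},1/n]$, and put
\[
v_n=n^{-1/\max(2d,\;d+2+1/\rho)}.
\]
The following hold with $K$ and $n_0$ depending on $b$, $d$ and $\rho$.
\begin{enumerate}
\item There is a dictionary, depending only on $b$ and $d$, such that under every law in $\mathcal M(d,\rho)$ we have $\|e_\alpha(\hat q)\|_{L^2(\mu)}\le Kv_n$ with probability at least $1-2/n$.
\item For every estimator $\tilde q$ there is a law in $\mathcal M(d,\rho)$ under which $\|e_\alpha(\tilde q)\|_{L^2(\mu)}\ge v_n/K$ with probability at least $1/7$.
\item Suppose that $\tilde q$ is a function of $(X_i,\one_{\{Y_i>y_n\}})_{1\le i\le n}$ for some deterministic $y_n$. Then Point 2 holds with $v_n$ replaced by $n^{-1/(2d+1/\rho)}$, which is larger by a power of $n$.
\end{enumerate}
In Points 2 and 3, one may take $X$ uniform and $Y$ standard Pareto.
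\end{theorem}

The loss in Point 3 therefore occurs even when the law of $Y$, and hence $\gamma$, is known exactly. It comes from the estimation of $\sigma$. It affects the kernel estimator of \cite{BDV} and any regression method trained on the same indicators. When $d>2+1/\rho$, the optimal rate $v_n=n^{-1/(2d)}$ is the minimax rate for a monotone conditional \emph{mean} \cite{HWCS}. In that case, quantiles beyond the range of the data are estimated at the rate of ordinary regression.

\section{A multi-threshold approach}\label{sec:approach}

We use Bernstein's inequality in the following form. If $W$ is the average of $k$ i.i.d.\ variables with values in $[0,B]$ and mean $w$, then for $\theta\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:bernstein}
|W-w|\le\sqrt{\frac{2Bwz}k}+\frac{Bz}k\le\theta w+\frac{2Bz}{k\theta}.
\end{equation}

Consider a subsample of size $N=\lfloor n/2\rfloor$. Let $\mu_N$ be the empirical law of its covariates, and $\widehat C_k$ the empirical law of the covariates attached to its $k$ largest responses. The latter is the estimator of the integrated skedasis $C(B)=\int_B\sigma\dd\mu$ used in \cite{EdHZ,BDV}. Put
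\[
Z_k(f,B)=\mu_N(f\one_B)-\widehat C_k(B).
\]
The coupling of \cite{BDV} compares the law of $X$ given $Y>y$ with $C$ in total variation. We need the finer fact that the discrepancy on a set $B$ is at most proportional to $\mu(B)$.

\begin{lemma}\label{lem:concomitants}
Assume \eqref{eq:prop}. Let $0<\delta\le b$, $1\le k\le N\pi(\delta)/2$ and $z>0$, and let $B\subset\mathcal X$ and $f:\mathcal X\to[0,b]$ be measurable. With probability at least $1-5e^{-z}$,
\[
\Big|Z_k(f,B)-\int_B(f-\sigma)\dd\mu\Big|\le3\delta\mu(B)+\frac{4b^2z}{k\delta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bernstein} with $\theta=\delta/b$, we have $|(\mu_N-\mu)(f\one_B)|\le\delta\mu(B)+2b^2z/(k\delta)$ with probability at least $1-2e^{-z}$. Since $4b\le2b^2$, it remains to show that, with probability at least $1-3e^{-z}$,
\[
|\widehat C_k(B)-C(B)|\le2\delta\mu(B)+\frac{4bz}{k\delta}.
\]
This is trivial if $k\le4z$. Otherwise, Chernoff's bound gives
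\[
\PP\big(\bar F(Y_{N-k:N})>\pi(\delta)\big)=\PP\big(\mathrm{Bin}(N,\pi(\delta))\le k\big)\le e^{-k/4}\le e^{-z}.
\]
Given $Y_{N-k:N}=y$, the variable $k\widehat C_k(B)$ is binomial with parameters $k$ and $w=\int_B\bar F_x(y)/\bar F(y)\,\mu(\mathrm dx)$. If $\bar F(y)\le\pi(\delta)$, then \eqref{eq:prop} gives $|w-C(B)|\le\delta\mu(B)$ and $w\le2b\mu(B)$. We conclude by \eqref{eq:bernstein} with $\theta=\delta/(2b)$.
\end{proof}

For given $(\delta,k)$, we compare two candidates only where they differ by more than the bias can explain. For $f,g\in\mathcal D$, let $B_{fg}=\{f-g>8\delta\}$ and
\[
T(f,g)=Z_k\Big(\frac{f+g}2,B_{fg}\Big)-Z_k\Big(\frac{f+g}2,B_{gf}\Big),\qquad
\pen(f)=\frac{8b^2(\Delta(f)+\log n)}{k\delta}.
\]
The function \emph{selected from $\mathcal D$ at $(\delta,k)$} is the first minimizer of
\[
\crit(f)=\sup_{g\in\mathcal D}\{T(f,g)-\pen(g)\}+\pen(f).
\]
It exists because $T$ is bounded and $\Delta$ has finite sublevel sets. The $B_{fg}$ are variants of the sets of Yatracos \cite{Yat}, and the form of the criterion is taken from Baraud, Birg\'e and Sart \cite{BBS}.

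\begin{proposition}\label{prop:selection}
Assume \eqref{eq:prop}, $0<\delta\le b$ and $1\le k\le N\pi(\delta)/2$. With probability at least $1-5/n^2$, the function $\hat f$ selected at $(\delta,k)$ satisfies
\[
S_{9\delta}(\hat f-\sigma)\le\inf_{g\in\mathcal D}\{5S_\delta(g-\sigma)+8\pen(g)\}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:concomitants} to $(f+g)/2$ and $B_{fg}$ for every ordered pair $(f,g)$, with $z=\Delta(f)+\Delta(g)+2\log n$. The total probability of failure is at most $5/n^2$. Pointwise,
\[
\operatorname{sgn}(f-g)\Big(\frac{f+g}2-\sigma\Big)\ge\frac{|f-g|}2-\delta-(|g-\sigma|-\delta)_+ .
\]
Integrating over $\{|f-g|>8\delta\}$ and using the lemma, we get for all $f,g$
\[
T(f,g)\ge\tfrac12S_{8\delta}(f-g)-S_\delta(g-\sigma)-\pen(f)-\pen(g).
\]
Since $T(g,f)=-T(f,g)$, this gives $\crit(g)\le S_\delta(g-\sigma)+2\pen(g)$. It also gives
\[
\crit(\hat f)\ge\tfrac12S_{8\delta}(\hat f-g)-S_\delta(g-\sigma)-2\pen(g).
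\]
Hence $S_{8\delta}(\hat f-g)\le4S_\delta(g-\sigma)+8\pen(g)$, and \eqref{eq:triangle} completes the proof.
\end{proof}

We shall obtain one estimator for each accuracy. The next lemma merges them without accumulating their errors. It is in the spirit of the fundamental lemma of interpolation theory \cite[Section 3.3]{BL}, for the pair $(L^1,L^\infty)$.

\begin{lemma}[Merging]\label{lem:merge}
Let $t_m=t_02^{-m}$ and $0<r_0\le\dots\le r_J$. From these numbers and functions $g_0,\dots,g_J$ one can construct, without using $\mu$, a function $g$ with the following property. If $S_{t_l}(g_l-g_m)\le r_m$ for all $l\le m$, then $S_{3t_m}(g-g_m)\le6r_m$ for all $m$.
\end{lemma}

\begin{proof}
Put $m_0=J$ and $m_{i+1}=\max\{m:r_m\le r_{m_i}/2\}$ for as long as this set is nonempty. This gives $m_0>\dots>m_I$. Write $g_{m_i}-g_{m_{i+1}}=u_i+v_i$, where $u_i$ is the truncation of the left-hand side to $[-t_{m_{i+1}},t_{m_{i+1}}]$. By assumption $\mu(|v_i|)\le r_{m_i}$. Set $g=g_{m_I}+\sum_{i<I}u_i$. For $0\le j\le I$,
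\[
g-g_{m_j}=\sum_{i<j}u_i-\sum_{j\le i<I}v_i .
\]
The first sum is bounded uniformly by $t_{m_1}+\dots+t_{m_j}\le2t_{m_j}$. The second has $L^1(\mu)$ norm at most $2r_{m_j}$. Hence $S_{2t_{m_j}}(g-g_{m_j})\le2r_{m_j}$.

Given $m$, let $m_j$ be the smallest selected index with $m_j\ge m$. Then $r_{m_j}\le2r_m$, since otherwise $m_{j+1}$ would exist and be at least $m$. Therefore
\[
S_{3t_m}(g-g_m)\le S_{2t_{m_j}}(g-g_{m_j})+S_{t_m}(g_{m_j}-g_m)\le3r_{m_j}\le6r_m.\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Construction of the estimator.}
Take two disjoint subsamples of size $N$. Let $\widehat S_t$ be the version of $S_t$ in which $\mu$ is replaced by the empirical law of the covariates of the second subsample. Let $m$ range over $0,\dots,J=\lceil\log_2n\rceil$ and $k$ over the powers of two in $[1,N/2]$, and put
\[
\delta_m=\frac{b\,2^{-m}}9,\qquad\tau_{m,k}=\frac{15b^2\log n}{k\delta_m},\qquad\zeta=\frac{8b\log n}N\le\tau_{m,k}.
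\]
\begin{itemize}
\item[$\blacktriangleright$] With the first subsample, select $f_{m,k}$ from $\mathcal D$ at $(\delta_m,k)$. Let $\mathcal D'$ be the dictionary of all the $f_{m,k}$, each with weight $\log n$.
\item[$\blacktriangleright$] With the second subsample, select $h_{m,k}$ from $\mathcal D'$ at $(9\delta_m,k)$.
\item[$\blacktriangleright$] Let $\hat k_m$ be the largest $k$ such that $\widehat S_{162\delta_m}(h_{m,k}-h_{m,k'})\le9\tau_{m,k'}$ for all $k'\le k$. Put $g_m=h_{m,\hat k_m}$.
\item[$\blacktriangleright$] Merge $g_0,\dots,g_J$ by Lemma~\ref{lem:merge}, with
\[
t_m=486\delta_m,\qquad r_m=2\zeta+2\max_{l\le m'\le m}\widehat S_{t_l}(g_l-g_{m'}).
\]
Truncate the result to $[1/b,b]$ to obtain $\hat\sigma_n$.
\end{itemize}
The third step is Lepski's method \cite{L}, which was used to choose thresholds in \cite{DK,CK,BT}. It requires a known bound on the stochastic error, whereas the bound for $f_{m,k}$ involves the weight of the unknown best approximant. The second step removes this difficulty.

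\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}

We work on the event on which two families of inequalities hold. The first consists of the conclusions of Proposition~\ref{prop:selection} for $f_{m,k}$ and $h_{m,k}$, whenever $k\le N\pi(\delta_m)/2$. The second is
\begin{equation}\label{eq:empirical}
\widehat S_t(f-g)\le2S_t(f-g)+\zeta,\qquad S_t(f-g)\le2\widehat S_t(f-g)+2\zeta,
\end{equation}
for all $f,g\in\mathcal D'$ and all $t$ of the form $162\delta_m$ or $486\delta_m$. Given the first subsample, $\mathcal D'$ is deterministic, and \eqref{eq:empirical} follows from \eqref{eq:bernstein} with $\theta=1/2$ and $z=2\log n$. The event fails with probability at most $K(\log n)^5/n^2\le1/n$.

\medskip
\underline{Step 1.} We show that, for each $m$,
\begin{equation}\label{eq:onescale}
S_{243\delta_m}(g_m-\sigma)\le KR_n(\delta_m).
\end{equation}
If $N\pi(\delta_m)<2$, then $R_n(\delta_m)\ge1/b$ and there is nothing to prove. Otherwise let $k^*$ be the largest power of two not exceeding $N\pi(\delta_m)/2$, so that $k^*\ge k_n(\delta_m)/12$. Proposition~\ref{prop:selection}, applied to each subsample, gives
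\[
\Lambda:=S_{9\delta_m}(f_{m,k^*}-\sigma)\le KR_n(\delta_m)
\]
and
\[
S_{81\delta_m}(h_{m,k}-\sigma)\le5\Lambda+\tau_{m,k}\quad\text{for }k\le k^*.
\]
Let $k^\circ$ be the largest $k\le k^*$ with $5\Lambda\le\tau_{m,k}$. It exists because $5\Lambda\le5b\le\tau_{m,1}$. By maximality,
\[
\tau_{m,k^\circ}\le\max(\tau_{m,k^*},10\Lambda)\le KR_n(\delta_m).
\]
For $k\le k^\circ$ we have $S_{81\delta_m}(h_{m,k}-\sigma)\le2\tau_{m,k}$. By \eqref{eq:triangle} and \eqref{eq:empirical}, $\widehat S_{162\delta_m}(h_{m,k^\circ}-h_{m,k})\le9\tau_{m,k}$ for these $k$, so $\hat k_m\ge k^\circ$. The definition of $\hat k_m$ and \eqref{eq:empirical} then give $S_{162\delta_m}(g_m-h_{m,k^\circ})\le20\tau_{m,k^\circ}$. Hence $S_{243\delta_m}(g_m-\sigma)\le22\tau_{m,k^\circ}$, which proves \eqref{eq:onescale}.

\medskip
\underline{Step 2.} The function $R_n$ is nonincreasing. So \eqref{eq:onescale} gives $S_{t_l}(g_l-g_{m'})\le KR_n(\delta_m)$ for $l\le m'\le m$. Also $\zeta\le KR_n(\delta_m)$. Using \eqref{eq:empirical} in both directions, we obtain
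\[
S_{t_l}(g_l-g_m)\le r_m\le KR_n(\delta_m)\quad\text{for }l\le m.
\]
Truncation to $[1/b,b]$ can only decrease the error. Lemma~\ref{lem:merge} and \eqref{eq:onescale} therefore yield $S_{K\delta_m}(\hat\sigma_n-\sigma)\le KR_n(\delta_m)$ for all $m$.

For $\delta\in[\delta_J,\delta_0]$, use the index $m$ with $\delta\le\delta_m<2\delta$. For $\delta>\delta_0$, we have $S_{K\delta}(\hat\sigma_n-\sigma)=0$ once $K\ge9$. For $\delta<\delta_J$, we have $R_n(\delta)\ge1/b$ and the bound is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:quantile}}

Write $\eta=\eta_n$. By definition, $k_n(2\eta)\ge\log n/(4\eta^2)$.

We first approximate the conditional quantile. Choose $y_+$ and $y_-$ with
\[
\bar F(y_+)=\frac\alpha{\sigma(x)+2\eta},\qquad\bar F(y_-)=\frac\alpha{\sigma(x)-3\eta}.
\]
As $\eta\le1/K$, both numbers are at most $2b/n\le\pi(2\eta)$. Then \eqref{eq:prop} gives $\bar F_x(y_+)\le\alpha<\bar F_x(y_-)$, so $y_-\le q(\alpha|x)\le y_+$. By \eqref{eq:pareto}, for $\mu$-almost every $x$,
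\begin{equation}\label{eq:approx}
\left|\log q(\alpha|x)-\beta-\gamma\log\frac{\sigma(x)}\alpha\right|\le K\eta .
\end{equation}

Next, $V_k=\bar F(Y_{n-k:n})$ is the $(k+1)$-th smallest of $n$ independent uniform variables. Chernoff's bound gives $\PP(|\log(nV_k/k)|>t)\le2e^{-kt^2/3}$ for $t\le1/2$ and $k\le n/2$. With probability at least $1-1/n$, we thus have
\[
|\log(nV_k/k)|\le3\sqrt{\log n/k}\le1/2
\]
for all powers of two $k\in[36\log n,n/2]$. Let $k^*$ be the largest power of two not exceeding $\log n/(8\eta^2)$. Both $k^*$ and $k^*/2$ lie in this range. For $k\le k^*$ in the range, $V_k\le2k/n\le\pi(2\eta)$, so $a(V_k)\le2\eta\le\sqrt{\log n/k}$. Hence $(\beta,\gamma)\in I_k$ by \eqref{eq:pareto}.

It follows that both $(\beta,\gamma)$ and $(\hat\beta_n,\hat\gamma_n)$ belong to $I_{k^*/2}\cap I_{k^*}$. Subtracting the constraints gives $|\hat\gamma_n-\gamma|\le K\eta$, and then $|\hat\beta_n-\beta|\le K\eta\log n$. Together with \eqref{eq:approx}, this shows that for all $\alpha\le1/n$,
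\begin{equation}\label{eq:pointwise}
|e_\alpha(\hat q)|\le b^2|\hat\sigma_n-\sigma|+K\eta_n\log(1/\alpha)\qquad\mu\text{-a.e.}
\end{equation}
This holds for any estimator $\hat\sigma_n$ with values in $[1/b,b]$. The result now follows from Theorem~\ref{thm:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

An admissible pair satisfies $\delta\ge n^{-1/2}$ and $\eta_n\le\delta/\log n$. In particular, \eqref{eq:approx} and \eqref{eq:pointwise} apply.

\subsubsection{The upper bound}

For each $\delta=2^{-j}\in[n^{-1/2},1]$, build from $X_1,\dots,X_N$ the finite set $\mathcal N_\delta$ of Lemma~\ref{lem:net}. Form the dictionary of the functions $\lambda f$, with $f\in\mathcal N_\delta$ and $\lambda\in\{1/n,2/n,\dots,1\}$, with weights $\log|\mathcal N_\delta|+2\log n$. Compute the estimator of Theorem~\ref{thm:oracle} from this dictionary and the other $n-N$ observations.

Let $\sigma=s/\mu(s)$. By Lemma~\ref{lem:net}, with probability at least $1-1/n$, each $\mathcal N_\delta$ contains an $f$ with $\mu(|f-s|>17\delta)\le8H_\delta/N$, where $H_\delta=K(1+D(\delta))\log^2n$. For a suitable $\lambda$ we have $|\lambda f-\sigma|\le|f-s|+b/n$, so $S_{18\delta}(\lambda f-\sigma)\le8bH_\delta/N$. Theorem~\ref{thm:oracle}, applied conditionally on the dictionary at accuracy $18\delta$, gives
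\[
S_{K\delta}(\hat\sigma_n-\sigma)\le\frac{KH_\delta}{\delta k_n(\delta)}.
\]
This extends to all $\delta\in[n^{-1/2},1]$ by rounding $\delta$ up. Point 1 follows from \eqref{eq:pointwise} and the second inequality in \eqref{eq:triangle}.

\subsubsection{The lower bound}

Write $L=\log n$ and $D=\min(D(\delta),n)$. The functions that shatter a set may be far apart, and could then be told apart at a low threshold. We first extract a family whose members are all close.

\medskip
\underline{Step 1.} We claim that there are a point $x_0$, a finite set $E\not\ni x_0$, and a finite family $\mathcal U$ of positive multiples of elements of $\mathcal S$, such that:
\begin{itemize}
\item[(a)] $|\mathcal U|\ge2$ and $\log|\mathcal U|\ge cD/L$;
\item[(b)] all members equal $1$ at $x_0$, and any two differ by at most $5\delta$ on $E$;
\item[(c)] any two members differ by at least $\delta/(4b)$ on at least $c|E|/L^2$ points of $E$.
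\end{itemize}

Suppose first that $D<8L$, and take two shattered points $x_0,x_1$. Some $s\in\mathcal S$ has $|s(x_1)-s(x_0)|\ge2\delta$. Replacing $s$ by $1+\lambda(s-1)$ for a suitable $\lambda$, we may assume that $|s(x_1)/s(x_0)-1|=\delta/b$. Take $E=\{x_1\}$ and $\mathcal U=\{1,s/s(x_0)\}$.

Suppose now that $D\ge8L$. Let $x_0$ be one of $D$ shattered points and let $E$ consist of the others. In this step, distances are uniform distances on $E$. There are $2^{D-1}$ functions in $\mathcal S$ at mutual distances at least $2\delta$. At least $2^{D-1}/(bn)\ge2^{D/2}$ of them agree at $x_0$ to within $1/n$. Call this family $U_0$, and for $j\ge1$ let $U_j$ be a maximal subset of $U_0$ with mutual distances greater than $2^j\delta$.

We have $|U_j|=1$ for some $j\le L$, so $|U_j|/|U_{j+1}|\ge2^{D/(2L)}$ for some $j$. Each element of $U_j$ is within $2^{j+1}\delta$ of an element of $U_{j+1}$. Hence $U_j$ has a subset of size at least $2^{D/(2L)}$ and diameter at most $2^{j+2}\delta$. Its image under $s\mapsto1+2^{-j}(s-1)$ is a family $U\subset\mathcal S$ with mutual distances in $(\delta,4\delta]$.

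Fix $s\in U$ and an integer $t\ge0$. At most $(8D)^t$ members $s'$ of $U$ satisfy $|s'-s|>\delta/2$ at $t$ or fewer points of $E$. Indeed, record these points and, at each of them, one of eight intervals of length $\delta$ containing $s'-s$. Two members with the same record are within distance $\delta$, so they are equal.

Take $t=\lfloor D/(4L\log_2(8D))\rfloor$. A greedy selection gives at least $2^{D/(4L)}$ members of $U$, any two of which differ by more than $\delta/2$ at $t+1\ge cD/L^2$ points or more. Divide each by its value at $x_0$. Since
\[
\left|\frac s{s(x_0)}-\frac{s'}{s'(x_0)}-\frac{s-s'}{s(x_0)}\right|\le\frac bn\le\frac\delta{4b},
\]
properties (a)--(c) hold.

\medskip
\underline{Step 2.} Let $\mu$ give mass $1-\theta$ to $x_0$ and spread mass $\theta$ uniformly over $E$. Put $\sigma_s=s/\mu(s)$ for $s\in\mathcal U$. These are admissible skedasis functions for $\mathcal P(\mathcal S,a)$. By (b), $|\mu(s)-\mu(s')|\le5\theta\delta$, so
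\[
\left|\sigma_s-\sigma_{s'}-\frac{s-s'}{\mu(s)}\right|\le5b^3\theta\delta .
\]
Thus, for a constant $K_1$,
\[
\|\sigma_s-\sigma_{s'}\|_{L^\infty(\mu)}\le K_1\delta,\qquad\|\sigma_s-\sigma_{s'}\|_{L^2(\mu)}^2\le K\theta\delta^2.
\]
Choose
\[
\theta=c_1\min\left\{1,\frac D{L\delta^2k_n(K_1\delta)}\right\}
\]
with $c_1$ small. By (a), Lemma~\ref{lem:hide} applies and provides laws $P_s\in\mathcal P(\mathcal S,a)$. By (c), for $s\ne s'$ we have $|\sigma_s-\sigma_{s'}|\ge\delta/(8b^2)$ on a set of measure at least $c\theta/L^2$.

By \eqref{eq:approx} and $\eta_n\le\delta/L$, there is therefore a constant $c_2$ such that the functions $\log q(\alpha|\cdot)$ of $P_s$ and $P_{s'}$ differ by more than $2c_2\delta$ on a set of measure at least $2c_2\theta/L^2$. Let $A_s$ be the event
\[
\mu\big(|e_\alpha(\tilde q)|>c_2\delta\big)<c_2\theta/L^2,
\]
with $e_\alpha$ computed for $P_s$. These events are disjoint, so Lemma~\ref{lem:hide} gives $P_s^{\otimes n}(A_s)\le6/7$ for some $s$. Finally $\theta\ge c_1\varepsilon_n(K_1\delta)/L$; when $D=n$ this holds because $\delta^2k_n(K_1\delta)\le n$. This proves Point 2. \qed

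\subsection{Proof of Theorem~\ref{thm:monotone}}

Put $\kappa=2+1/\rho$. We have $\delta^2k_n(\delta)\asymp n\delta^\kappa$ for $\delta\le1$, and $\eta_n\log(1/\alpha)=o(v_n)$. By \eqref{eq:pointwise}, it suffices to prove the upper bound for $\hat\sigma_n-\sigma$. By \eqref{eq:approx}, it suffices for the lower bounds to separate skedasis functions in $L^2(\mu)$. We divide $[0,1]^d$ into $M^d$ cubes $Q_i$ of side $1/M$, indexed by $i\in\{1,\dots,M\}^d$.

\medskip
\underline{Point 1.} For $M\ge1$ and $j\ge0$, consider the nondecreasing functions that are constant on the cubes and take values in $2^{-j}\mathbb Z\cap[0,b]$. Each is determined by at most $b2^j$ upper sets of $\{1,\dots,M\}^d$. An upper set is determined by its $M^{d-2}$ planar sections, and each section is one of $\binom{2M}M\le4^M$ staircases. So these functions, over all $(M,j)$, form a dictionary with weights at most $K2^jM^{d-1}$.

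Let $f$ equal, on each cube, the value of $\sigma$ at the lowest corner, rounded down to $2^{-j}\mathbb Z$. The oscillations of $\sigma$ along a diagonal chain of cubes sum to at most $b$, and there are at most $dM^{d-1}$ such chains. Hence $S_{2^{-j}}(f-\sigma)\le db^2/M$.

Let $\epsilon=n^{-1/(d+\kappa)}$. For $\delta\in[\epsilon,1]$, take $2^{-j}\in(\delta/2,\delta]$ and $M=\lceil(n\delta^\kappa)^{1/d}\rceil$. Since $M\ge1/\epsilon$, the term $\log n$ is absorbed, and
\[
R_n(\delta)\le\frac KM+\frac{KM^{d-1}}{n\delta^\kappa}\le K(n\delta^\kappa)^{-1/d}.
\]
Let $u=\hat\sigma_n-\sigma$. On the event of Theorem~\ref{thm:oracle} we have $S_0(u)\le K\epsilon+S_{K\epsilon}(u)\le K\epsilon$, and so
\[
\|u\|_{L^2(\mu)}^2=2\int_0^bS_t(u)\dd t\le K\epsilon^2+Kn^{-1/d}\int_\epsilon^1\delta^{-\kappa/d}\dd\delta .
\]
The last term is at most $Kn^{-1/d}$ if $\kappa<d$, and at most $K\epsilon^2$ if $\kappa>d$. This proves Point 1.

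\medskip
\underline{Point 2.} Let $\mu$ be uniform. For $G\ge128$, the Varshamov--Gilbert lemma and the pigeonhole principle give at least $2^{G/8}/(G+1)\ge2^{G/16}$ words $\omega\in\{0,1\}^G$ with the same number of ones and with mutual Hamming distances at least $G/8$. In each of the two families below, the functions $s_\omega$ are nondecreasing, take values in $[1,2]$, and have the same integral. We take $\sigma_\omega=s_\omega/\mu(s_\omega)$. Write $|i|=i_1+\dots+i_d$.

In the first family, $G=M^d$ and $s_\omega=1+(|i|+\omega_i)/(2dM)$ on $Q_i$. The $\sigma_\omega$ are uniformly within $1/M$ of each other and are $c/M$ apart in $L^2$. Lemma~\ref{lem:hide} applies if $nM^{-\kappa}\le cM^d$. Taking $M=\lceil Kn^{1/(d+\kappa)}\rceil$ gives the lower bound $cn^{-1/(d+\kappa)}$.

The second family is the antichain construction known from isotonic regression \cite{HWCS}. Choose $l$ such that the number $G$ of indices with $|i|=l$ is at least $M^{d-1}/d$. On $Q_i$, let $s_\omega$ equal $1$ if $|i|<l$, equal $1+\omega_i$ if $|i|=l$, and equal $2$ if $|i|>l$. For $\omega\ne\omega'$,
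\begin{equation}\label{eq:antichain}
c/M\le\|\sigma_\omega-\sigma_{\omega'}\|_{L^2(\mu)}^2\le G/M^d .
\end{equation}
Lemma~\ref{lem:hide} applies with $t=1$ and $M=\lceil Kn^{1/d}\rceil$. It gives the lower bound $cn^{-1/(2d)}$.

\medskip
\underline{Point 3.} Let $Y=1/V$ with $V$ uniform. Put $p=\PP(Y>y_n)$ and $p'=\min(p,p_0)$.

We first bound the bias. Let $u(x)=\frac13(p'/2)^\rho\operatorname{sgn}(x_1-1/2)$. Given $X=x$, let $V$ have density $1+u(x)$ on $(0,p'/2]$, density $1-u(x)$ on $(p'/2,p']$, and density $1$ on $(p',1)$. Then $\PP(V\le v\mid X=x)/v$ equals $1+u(x)$ for $v\le p'/2$. For larger $v$ it lies between $1$ and $1+u(x)$, and $|u|\le v^\rho$. So this law belongs to $\mathcal M(d,\rho)$, with skedasis $1+u$. Under it, $(X,\one_{\{Y>y_n\}})$ has exactly the same distribution as when $X$ and $Y$ are independent. Hence the estimator cannot distinguish two skedasis functions at distance $cp^\rho$. This settles the case $p\ge n^{-1/(2d\rho+1)}$.

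For smaller $p$ we have $p\le p_0$. Use the second family above. Given $X=x$, let $V$ have density $\sigma_\omega(x)$ on $(0,p_0]$ and a constant density on $(p_0,1)$. The indicator is then conditionally Bernoulli with parameter $p\sigma_\omega(x)$. By \eqref{eq:antichain}, the Kullback--Leibler divergences between the laws of the observed samples are at most $KnpG/M^d$. Take $M=\lceil K(1+np)^{1/d}\rceil$. Birg\'e's inequality \eqref{eq:birge} gives the lower bound
\[
c(1+np)^{-1/(2d)}\ge cn^{-1/(2d+1/\rho)},
\]
as required. \qed

\section{Appendix}

The first lemma is a standard consequence of a covering bound of Alon et al.\ \cite{ABCH}. We use that bound in the following form, which follows from \cite[Theorem 12.8]{AB}. Given $\delta\in[n^{-1/2},1]$ and at most $n$ points, $\mathcal S$ can be partitioned into at most $e^{H_\delta}$ cells of uniform diameter at most $8\delta$ on these points, where $H_\delta=K(1+D(\delta))\log^2n$.

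\begin{lemma}\label{lem:net}
For $\delta\in[n^{-1/2},1]$, one can construct from $X_1,\dots,X_N$ a finite set $\mathcal N_\delta\subset\mathcal S_0$, with $|\mathcal N_\delta|\le e^{H_\delta}$, having the following property. For each $s\in\mathcal S$, with probability at least $1-n^{-2}$, some $f\in\mathcal N_\delta$ satisfies $\mu(|f-s|>17\delta)\le8H_\delta/N$.
\end{lemma}

\begin{proof}
Run through $\mathcal S_0$ and keep a function if its uniform distance on $X_1,\dots,X_N$ to each function already kept exceeds $8\delta$. At most one function is kept in each cell, and some kept function is within $9\delta$ of $s$ on the sample.

It remains to bound the probability of the event $A$ that some $f\in\mathcal S_0$ is within $9\delta$ of $s$ on the sample while $\mu(|f-s|>17\delta)>8H_\delta/N$. Draw an independent second sample of size $N$. On $A$, with conditional probability at least $1/2$, such an $f$ satisfies $|f-s|>17\delta$ at $4H_\delta$ or more of the new points.

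Condition on the $N$ unordered pairs formed by the two samples, and partition $\mathcal S$ into cells on these $2N$ points. For each cell, mark the points at which some member satisfies $|f-s|>17\delta$. At a marked point, every member of the cell satisfies $|f-s|>9\delta$. The event just described therefore requires a cell with at least $4H_\delta$ marked points, all in the second sample. Under independent swaps within pairs, this has probability at most $2^{-4H_\delta}$ for each cell. Hence $\PP(A)\le2e^{H_\delta}2^{-4H_\delta}\le n^{-2}$.
\end{proof}

The lower bounds use Birg\'e's version of Fano's inequality \cite[Corollary 2.18]{M}. Let $P_1,\dots,P_G$ be probability measures, with $G\ge2$, and let $A_1,\dots,A_G$ be disjoint events. Then
\begin{equation}\label{eq:birge}
\max_j\mathrm{KL}(P_j,P_1)\le\tfrac12\log G\quad\Longrightarrow\quad\min_jP_j(A_j)\le\frac{2e}{2e+1}<\frac67 .
\end{equation}
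The next construction confines a perturbation to the far tail, an idea that goes back to \cite{HW} in the univariate case.

\begin{lemma}\label{lem:hide}
Let $\mathcal T$ be a finite set of at least two probability densities with respect to $\mu$, with values in $[1/b,b]$. Suppose that its diameter is at most $t$ in $L^\infty(\mu)$ and at most $w$ in $L^2(\mu)$, and that
\[
(b+1)k_n(t)w^2\le\tfrac12\log|\mathcal T|.
\]
Then there are laws $(P_\sigma)_{\sigma\in\mathcal T}$ satisfying \eqref{eq:prop} and \eqref{eq:pareto}, with $X\sim\mu$, $Y$ standard Pareto and skedasis $\sigma$, such that $\min_\sigma P_\sigma^{\otimes n}(A_\sigma)\le6/7$ for all disjoint events $A_\sigma$.
\end{lemma}

\begin{proof}
Fix $\sigma_0\in\mathcal T$ and write $p=\pi(t)$. Under $P_\sigma$, let $Y=1/V$, where the density of $V$ given $X=x$ is
\[
\begin{cases}
\sigma(x)&\text{on }(0,p],\\
\sigma_0(x)&\text{on }(p,p_0],\\
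\big(1-p\sigma(x)-(p_0-p)\sigma_0(x)\big)/(1-p_0)&\text{on }(p_0,1).
\end{cases}
\]
Integrating in $x$ shows that $V$ is uniform, so \eqref{eq:pareto} holds with $\beta=0$ and $\gamma=1$. The ratio $\PP(V\le v\mid X=x)/v$ equals $\sigma(x)$ for $v\le p$. For $p<v\le p_0$ it lies between $\sigma(x)$ and $\sigma_0(x)$, while $a(v)>t$. Thus \eqref{eq:prop} holds.

Since $1-p_0\sigma_0\ge3/4$,
\[
\mathrm{KL}(P_\sigma,P_{\sigma_0})\le\chi^2(P_\sigma,P_{\sigma_0})=\int\left(\frac p{\sigma_0}+\frac{p^2}{1-p_0\sigma_0}\right)(\sigma-\sigma_0)^2\dd\mu\le(b+1)pw^2 .
\]
Multiply by $n$ and apply \eqref{eq:birge}.
\end{proof}

\end{document}
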